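# A Random Walk Proof of Threshold Optimality for Two-hop Systems with Finite Relay Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A half-duplex relay with a finite buffer must choose between receiving and forwarding whenever both of its links are connected. Zhou, Cui and Tao showed that, for a backlogged source and independent i.i.d. on-off links, a threshold rule on the queue length maximizes the average throughput. Their proof combines a sample-path comparison, three inductions along relative value iteration, and a case analysis for supermodularity. In this paper, we replace these steps by one observation: the marginal value of a buffered packet is the probability that a certain random walk escapes to the left. Full-rate transmission is then optimal because a probability lies in $[0,1]$, and the threshold structure holds because two coupled copies of the walk cannot cross. Brouwer's theorem supplies a solution of the Bellman equation. The argument applies to every solution, unless the links are both always on or both always off; in those two cases we obtain an optimal threshold policy separately. When both connection probabilities lie strictly between 0 and 1, we also show that the threshold structure holds however ties are broken. If, in addition, the links have equal rates and equal probabilities, half the buffer size, rounded down, is an optimal threshold.

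**Index Terms**—Wireless relay system, finite buffer, Markov decision process, threshold policy, random walk, coupling.

## I. Introduction

A buffer lets a relay receive when its incoming link is good and forward when its outgoing link is good. This freedom can raise the throughput of a two-hop system, and link selection rules that exploit it are known for unlimited buffers [2]. A finite buffer creates a conflict. A nearly empty relay wastes the slots in which it can only forward, while a nearly full relay wastes those in which it can only receive.

Zhou, Cui and Tao [1] resolved this conflict for on-off links. They reduced the control problem to a Bellman equation in the queue length [1, Theorem 1]. They then proved that, when both links are connected, the relay should forward exactly when its queue exceeds a threshold [1, Theorem 2].

Structural results of this type are usually proved by guessing inequalities for the value function and propagating them through value iteration. Koole [3] develops this method systematically, and [4] uses it for route selection in a relay channel. Batches and finite buffers make such results delicate: in batch admission control, monotonicity can fail when the batch sizes vary [5]. The proof in [1], the only one of its theorem that we know, follows the same method. It first fixes the transmission rates by a sample-path induction. It then propagates three inequalities through relative value iteration, the last by comparing the maximizing actions at different queue lengths. Finally, it invokes the convergence of the iteration and checks supermodularity in six cases.

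In this paper, we prove both theorems of [1] without iterating or guessing inequalities. Taking differences in the Bellman equation shows that each marginal value is a weighted average of two others. It is therefore the escape probability of a random walk with two possible steps. The unknown optimal decisions affect only the probabilities of these steps, whereas the order of two coupled walks is preserved because of their lengths alone. Hence we never need to know which action is optimal at any state. The main argument excludes only the two cases in which the links are both always on or both always off, and Section V treats these.

The model, the two theorems and the inequalities recovered in Remark 2 are due to [1]. Our tools are classical. Running two chains independently until they meet is Doeblin's coupling, familiar from birth-and-death processes [6]. Hobson [7] used non-crossing diffusions in a similar spirit to prove convexity of option prices. Brouwer's theorem was applied to average-reward optimality equations in [8], and the telescoping verification argument is standard [9, Ch. 8]. Our contribution is the random walk representation of this problem and the proof that it yields.

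*Notations:* We write $\bar p=1-p$ and $[x]^+=\max\{x,0\}$. The symbols for the system follow [1].

## II. System Model

A source (S) sends packets to a destination (D) through a half-duplex relay (R), in slots $t=1,2,\dots$. There is no direct link.

### A. Physical Layer Model

Let $\mathbf G_t=(G_{s,t},G_{r,t})\in\{0,1\}^2$ indicate which of the S-R and R-D links are connected in slot $t$. When connected, they can carry up to $R_s$ and $R_r$ packets, respectively, where $R_s$ and $R_r$ are positive integers.

**Assumption 1 (Link Connectivity).** The variables $G_{s,t}$ and $G_{r,t}$, $t\ge1$, are mutually independent, with $\Pr[G_{s,t}=1]=p_s$ and $\Pr[G_{r,t}=1]=p_r$.

Except in Lemma 4, we suppose that a slot with exactly one connected link is possible:
$$p_s\bar p_r+\bar p_sp_r>0. \tag{1}$$
This fails only for $p_s=p_r=0$ and $p_s=p_r=1$.

### B. Queueing Model

The source never runs out of packets. The relay holds at most $N_r\ge1$ packets, and $Q_t\in\mathcal Q=\{0,\dots,N_r\}$ is its queue length at the start of slot $t$. We do not need the condition $N_r>\max\{R_s,R_r\}$ of [1].

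## III. Problem Formulation

### A. Control Policy

**Definition 1 (Policy).** In each slot, a policy observes the state $(Q_t,\mathbf G_t)$ and schedules at most one connected link. The indicators $a_{s,t}$ and $a_{r,t}$ record this choice. It also selects integer rates
$$0\le u_{s,t}\le\min\{R_s,N_r-Q_t\},\qquad 0\le u_{r,t}\le\min\{R_r,Q_t\}.$$
The choices may be randomized and may depend on the past. A policy is *stationary* if they are a fixed function of the current state. It is *unichain* if, moreover, the resulting Markov chain has one recurrent class.

### B. MDP Formulation

The reward in slot $t$ is the number $r_t=a_{r,t}u_{r,t}$ of delivered packets, and
$$Q_{t+1}=Q_t+a_{s,t}u_{s,t}-r_t. \tag{2}$$

**Problem 1 (Throughput Maximization).** Given the initial state, find a policy $\Omega$ attaining
$$\bar R^*=\sup_\Omega\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[r_t]. \tag{3}$$

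In [1], this Markov decision process (MDP) is optimized over stationary unichain policies. Theorem 1 shows that, under (1), such a policy is optimal in the larger class as well.

## IV. Structure of Optimal Policy

In this section, we first identify the marginal values with escape probabilities and solve Problem 1. We then obtain the threshold structure by coupling.

### A. Optimality Equation

For $V:\mathcal Q\to\mathbb R$, the values of receiving and of forwarding at full rate are
$$J_s(Q)=V(\min\{Q+R_s,N_r\}),\qquad J_r(Q)=\min\{Q,R_r\}+V([Q-R_r]^+). \tag{4}$$
The Bellman equation of [1], in the unknowns $(\theta,V)$, is
$$\theta+V=\bar p_s\bar p_rV+p_s\bar p_rJ_s+\bar p_sp_rJ_r+p_sp_r\max\{J_s,J_r\}\quad\text{on }\mathcal Q. \tag{5}$$

To remove the boundaries, we extend every function $V$ on $\mathcal Q$ to $\mathbb Z$ by
$$V(Q)=V(0)+Q\quad(Q<0),\qquad V(Q)=V(N_r)\quad(Q>N_r). \tag{6}$$
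The *marginal value* $d_V(Q)=V(Q+1)-V(Q)$ then equals $1$ for $Q<0$ and $0$ for $Q\ge N_r$, and (4) becomes
$$J_s(Q)=V(Q+R_s),\qquad J_r(Q)=R_r+V(Q-R_r). \tag{7}$$

Let $\rho=1-\bar p_s\bar p_r$. Define on $\mathcal Q$, and extend by (6),
$$HV=\frac{p_s\bar p_rJ_s+\bar p_sp_rJ_r+p_sp_r\max\{J_s,J_r\}}{\rho}. \tag{8}$$
The three coefficients sum to one, and (5) says that $HV=V+\theta/\rho$.

**Lemma 1 (Averaging of Marginal Values).** Let $\rho>0$. For every $V$ there are weights $w(Q)\in[0,1]$ such that
$$d_{HV}(Q)=w(Q)\,d_V(Q+R_s)+\bar w(Q)\,d_V(Q-R_r),\qquad Q\in\mathbb Z, \tag{9}$$
where $\bar w=1-w$. They satisfy $w(Q)=0$ for $Q<0$ and $w(Q)=1$ for $Q\ge N_r$. For $0\le Q<N_r$, they satisfy $w(Q)\ge p_s\bar p_r/\rho$ and $\bar w(Q)\ge\bar p_sp_r/\rho$.

*Proof:* See Appendix A.

Given these weights, let *the walk* be the Markov chain $(Z_k)_{k\ge0}$ on $\mathbb Z$ that jumps from $Q$ to $Q+R_s$ with probability $w(Q)$, and to $Q-R_r$ otherwise.

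**Lemma 2 (Marginal Value as Escape Probability).** Suppose that (1) holds and that $(\theta,V)$ solves (5). Then the walk tends to $-\infty$ or $+\infty$ almost surely, and
$$d_V(Q)=\Pr[Z_k\to-\infty\mid Z_0=Q],\qquad Q\in\mathbb Z. \tag{10}$$
In particular, $0\le d_V\le1$.

*Proof:* See Appendix B.

These two lemmas give [1, Theorem 1].

**Theorem 1 (Bellman Equation and Optimal Policy).** Suppose that (1) holds.

(i) Equation (5) has a solution.

(ii) Let $(\theta,V)$ be any solution. Let $\Omega^*$ be a stationary policy that uses the full rates
$$(u_s,u_r)=\big(\min\{R_s,N_r-Q\},\ \min\{R_r,Q\}\big) \tag{11}$$
and schedules the connected link when there is exactly one. At $\mathbf G=(1,1)$, let it take $(a_s,a_r)=(1-\alpha_r^*(Q),\alpha_r^*(Q))$, where
$$\alpha_r^*(Q)\in\arg\max_{a\in\{0,1\}}\big\{aJ_r(Q)+(1-a)J_s(Q)\big\}. \tag{12}$$
Then, for every initial state, $\Omega^*$ is optimal and $\bar R^*=\theta$.

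(iii) The policy $\Omega^*$ is unichain.

*Proof:* See Appendix C.

### B. Threshold Structure of Optimal Link Selection Policy

By (12), the decision depends on the sign of $\Delta J=J_r-J_s$. By (7),
$$\Delta J(Q+1)-\Delta J(Q)=d_V(Q-R_r)-d_V(Q+R_s). \tag{13}$$
It remains to compare the escape probabilities from two points at distance $R_s+R_r$. Part (i) of the next theorem contains [1, Theorem 2], and part (ii) sharpens it.

**Theorem 2 (Threshold Structure).** Suppose that (1) holds, and let $(\theta,V)$ be any solution of (5).

(i) The function $\Delta J$ is non-decreasing on $\mathcal Q$, and $\Delta J(0)\le0$. With $Q_{th}^*=\max\{Q\in\mathcal Q:\Delta J(Q)\le0\}$, the rule
$$\alpha_r^*(Q)=\begin{cases}1,&Q>Q_{th}^*,\\0,&Q\le Q_{th}^*\end{cases} \tag{14}$$
satisfies (12) and is therefore optimal.

(ii) If $0<p_s,p_r<1$, then $\Delta J$ is strictly increasing on $\mathcal Q$, and $\Delta J(0)<0$. Hence there is a tie at no more than one queue length, and every rule satisfying (12) has the form (14) for some threshold in $\mathcal Q$.

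*Proof:* See Appendix D.

**Remark 1 (Interpretation of Theorem 2).** In $k$ steps, the walk moves by $kR_s$ minus a multiple of $R_s+R_r$. Two walks started $R_s+R_r$ apart therefore always differ by a multiple of $R_s+R_r$, and they cannot exchange order without meeting. This is true for any weights $w$.

**Remark 2 (Relation to the Original Proof).** The three properties in [1, Lemma 1] are $d_V\ge0$, $d_V\le1$ and $d_V(Q+R_s+R_r)\le d_V(Q)$. Here the first two follow from (10), and the third from (13) and Theorem 2. The supermodularity in [1] is the monotonicity of $\Delta J$. The point at which two walks can meet is also visible in [1, Appendix B], as an equality between two terms of the third induction.

## V. Optimal Solution for Special Cases

The two results of this section are not used above. First, consider identical links. For this case, [1, Lemma 5] derives a range of optimal thresholds from the stationary distribution, assuming that $N_r$ is a multiple of the common rate. Exchanging packets with empty places gives an optimal threshold for every buffer size.

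**Lemma 3 (Symmetric Case).** If $R_s=R_r$ and $0<p_s=p_r<1$, then $\lfloor N_r/2\rfloor$ is an optimal threshold.

*Proof:* See Appendix E.

Next, consider the two deterministic channels excluded by (1). For these, we prove optimality among all policies, but we make no claim about the unichain property or about every solution of (5).

**Lemma 4 (Constant Links).** If $p_s=p_r\in\{0,1\}$, then (5) has a solution for which the conclusions of Theorem 1(ii) and Theorem 2(i) hold.

*Proof:* See Appendix F.

## VI. Conclusion

We have given a short proof of the threshold theorem of Zhou, Cui and Tao for a finite relay buffer and i.i.d. on-off links. Under (1), the marginal values are escape probabilities of a walk with two possible steps. Their range determines the optimal rates, and the order of two coupled walks determines the optimal link selection.

## Appendix A: Proof of Lemma 1

Let $0\le Q<N_r$. By (7), passing from $Q$ to $Q+1$ changes $J_s$ by $x=d_V(Q+R_s)$ and $J_r$ by $y=d_V(Q-R_r)$. Their maximum then changes by an amount between $x$ and $y$, which we write as $\lambda x+\bar\lambda y$ with $\lambda\in[0,1]$. By (8), equation (9) holds with
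$$w(Q)=\frac{p_s\bar p_r+p_sp_r\lambda}{\rho},\qquad \bar w(Q)=\frac{\bar p_sp_r+p_sp_r\bar\lambda}{\rho}.$$
For $Q<0$, we have $d_{HV}(Q)=1=d_V(Q-R_r)$, so we take $w(Q)=0$. For $Q\ge N_r$, we have $d_{HV}(Q)=0=d_V(Q+R_s)$, so we take $w(Q)=1$. ∎

## Appendix B: Proof of Lemma 2

By (1) and Lemma 1, one of the two directions has probability at least some $\epsilon>0$ throughout $\{0,\dots,N_r-1\}$. From any point of this set, the walk leaves it within $N_r$ steps with probability at least $\epsilon^{N_r}$. Hence it leaves almost surely, and afterwards it moves away forever.

Since $HV-V$ is constant, $d_{HV}=d_V$. Thus (9) gives $d_V(Q)=\mathbb E[d_V(Z_k)\mid Z_0=Q]$ for every $k$. The bounded sequence $d_V(Z_k)$ is eventually $1$ if $Z_k\to-\infty$, and eventually $0$ if $Z_k\to+\infty$. Letting $k\to\infty$ proves (10). ∎

## Appendix C: Proof of Theorem 1

(i) Brouwer's theorem states that a continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point. The set
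$$\mathcal V=\{V:\ V(0)=0,\ 0\le d_V\le1\}$$
is a cube in the coordinates $d_V(0),\dots,d_V(N_r-1)$. By (9), the continuous map $F(V)=HV-(HV)(0)$ sends $\mathcal V$ into itself. A fixed point solves (5) with $\theta=\rho\,(HV)(0)$.

(ii) Since $0\le d_V\le1$, both $V(Q+u)$ and $u+V(Q-u)$ are non-decreasing in $u$. Idling is the same as using rate $0$. So, in every state, $\Omega^*$ maximizes $r_t+V(Q_{t+1})$ over the feasible actions. The maximum equals $V$, $J_s$, $J_r$ or $\max\{J_s,J_r\}$ at $Q_t$, according as $\mathbf G_t$ is $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$.

For $t\ge2$, the channel state $\mathbf G_t$ is independent of $Q_t$. Hence (5) gives, under any policy,
$$\mathbb E[r_t]+\mathbb E[V(Q_{t+1})]\le\theta+\mathbb E[V(Q_t)],$$
with equality under $\Omega^*$. Sum over $2\le t\le T$ and divide by $T$. As $V$ is bounded on $\mathcal Q$, no policy has throughput above $\theta$, and $\Omega^*$ attains $\theta$.

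(iii) If $\bar p_sp_r>0$, a long enough run of slots with $\mathbf G=(0,1)$ leads from any state to $(0,(0,1))$. Otherwise $p_s\bar p_r>0$, and a run with $\mathbf G=(1,0)$ leads to $(N_r,(1,0))$. In both cases one state is accessible from all states, so there is only one recurrent class. ∎

## Appendix D: Proof of Theorem 2

(i) Fix $0\le Q<N_r$. Start two copies of the walk at $Z_0=Q-R_r$ and $Z_0'=Q+R_s$. Let them move independently until they coincide, and together from then on.

The gap $Z_k'-Z_k$ starts at $R_s+R_r$, changes by $0$ or $\pm(R_s+R_r)$ at each step, and stays at $0$ once it gets there. Hence $Z_k\le Z_k'$ for all $k$, so $Z_k'\to-\infty$ implies $Z_k\to-\infty$. By (13) and (10),
$$\Delta J(Q+1)-\Delta J(Q)=\Pr[Z_k\to-\infty,\ Z_k'\to+\infty]\ge0. \tag{15}$$
Moreover, $\Delta J(0)=V(0)-V(R_s)\le-d_V(0)\le0$. Thus $Q_{th}^*$ is well defined, and $\Delta J(Q)>0$ exactly when $Q>Q_{th}^*$. The rule (14) therefore satisfies (12), and it is optimal by Theorem 1.

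(ii) Now $0<w<1$ on $\{0,\dots,N_r-1\}$. With positive probability, $Z$ always steps left and $Z'$ always steps right, since each of these steps is possible and all but finitely many are forced. So (15) is strict. Also $d_V(0)\ge\bar w(0)>0$ by (10), so $\Delta J(0)<0$. ∎

## Appendix E: Proof of Lemma 3

Put $V^\circ(Q)=Q+V(N_r-Q)$ for $Q\in\mathbb Z$. This function again obeys (6). Since $R_s=R_r$, its action values (7) are
$$J_s^\circ(Q)=Q+J_r(N_r-Q),\qquad J_r^\circ(Q)=Q+J_s(N_r-Q).$$
Since $p_s=p_r$, it follows that $H(V^\circ)=(HV)^\circ$. Also $H(V+c)=HV+c$ for constants $c$. Hence $F$ preserves the set of $V\in\mathcal V$ for which $V^\circ-V$ is constant. This set is compact and convex, and it contains the function equal to $Q/2$ on $\mathcal Q$.

A fixed point in this set solves (5) and satisfies $\Delta J(Q)=-\Delta J(N_r-Q)$. By Theorem 2(ii), $\Delta J(Q)$ then has the sign of $Q-N_r/2$, so $Q_{th}^*=\lfloor N_r/2\rfloor$. ∎

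## Appendix F: Proof of Lemma 4

For $p_s=p_r=0$, take $\theta=0$ and $V=0$ on $\mathcal Q$. Every policy has throughput $0$, and $\Delta J(Q)=\min\{Q,R_r\}$.

For $p_s=p_r=1$, the walk may be trapped, so we use the non-crossing property one step at a time. Consider the $V\in\mathcal V$ with $d_V(Q-R_r)\ge d_V(Q+R_s)$ for all $Q\in\mathbb Z$. They form a compact convex set, which contains the zero function on $\mathcal Q$. For such $V$, applying (9) at $Q-R_r$ and at $Q+R_s$ gives
$$d_{HV}(Q-R_r)\ \ge\ d_V(Q+R_s-R_r)\ \ge\ d_{HV}(Q+R_s).$$
So $F$ preserves this set and has a fixed point in it, which solves (5). For this solution, $\Delta J$ is non-decreasing by (13), and $\Delta J(0)=V(0)-V(R_s)\le0$. The proof of Theorem 1(ii) used only (5) and $0\le d_V\le1$, so it applies unchanged. ∎

## References

[1] B. Zhou, Y. Cui, and M. Tao, "Stochastic throughput optimization for two-hop systems with finite relay buffers," arXiv:1408.3458, 2014.

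[2] N. Zlatanov and R. Schober, "Buffer-aided relaying with adaptive link selection—Fixed and mixed rate transmission," arXiv:1207.4763, 2012.

[3] G. Koole, "Monotonicity in Markov reward and decision chains: Theory and applications," *Found. Trends Stoch. Syst.*, vol. 1, no. 1, pp. 1–76, 2006.

[4] M. Shifrin, O. Gurewitz, A. Cohen, D. S. Menasché, and D. Goeckel, "Optimal dynamic routing for the wireless relay channel," arXiv:1601.06859, 2016.

[5] E. B. Çil, E. L. Örmeci, and F. Karaesmen, "Structural results on a batch acceptance problem for capacitated queues," *Math. Methods Oper. Res.*, vol. 66, 2007.

[6] T. Lindvall, *Lectures on the Coupling Method*. New York: Wiley, 1992.

[7] D. G. Hobson, "Volatility misspecification, option pricing and superreplication via coupling," *Ann. Appl. Probab.*, vol. 8, no. 1, pp. 193–205, 1998.

[8] A. Federgruen and P. J. Schweitzer, "A fixed point approach to undiscounted Markov renewal programs," *SIAM J. Algebraic Discrete Methods*, vol. 5, 1984.

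[9] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. New York: Wiley, 1994.
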